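# Learning whole stochastic action schemas with KWIK linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that a stochastic action can be learned in the KWIK (Knows What It Knows) framework without being given its effects, conditions, probabilities or independence structure. The action may nest random choices and non-overlapping concurrent effects to any depth and with any fan-in, so it can have exponentially many ambiguous outcomes. Polynomially many samples suffice whenever each attribute has boundedly many applicable assignments, each reading boundedly many attributes. The proof rests on a new inequality: the distance between two bounded-read sum-product formulas is at most a polynomial factor times the distance between their constant-size marginals. These marginals can be learned by linear regression. We obtain sample-efficient exploration for factored MDPs with hidden common causes and for Stochastic STRIPS with unknown nested effects. We also show that polynomial learnability fails if any one of the restrictions is dropped.

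## 1 Introduction

Planning languages such as PPDDL [17] describe an action by a short program made of random choices, concurrent parts and conditional assignments. A reinforcement-learning agent that lacks this program must infer it from transitions. The agent never sees which branches ran, and an assignment leaves no trace when its attribute already has the assigned value.

Walsh, Szita, Diuk and Littman [15] showed that linear regression overcomes this ambiguity when the possible effects are listed in advance. Their learner is designed for the KWIK framework [10], which turns model learners into sample-efficient agents. For the full problem, where the effects are also unknown, they proposed a heuristic, citing the NP-hardness of effect learning [11].

Existing guarantees for unknown structure mainly cover two extremes. In one, the attributes change independently [6, 7, 14]. In the other, changes are correlated but the action has only a constant number of outcomes [5]. Many simple actions fit neither. A storm may make every machine more likely to fail, and a failure may spread down an unknown supply tree. Such actions have long-range correlations and exponentially many outcomes. Their descriptions are short, but that alone does not make them KWIK-learnable, as Section 4 shows.

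Our main contribution is a polynomial KWIK bound for a language that contains both extremes and these examples. The controlling parameter is the number $R$ of applicable assignments to a single attribute. Nesting depth, fan-in and the number of outcomes play no role. The exponent of our bound is $R^{O(\log R)}$, and we prove that it must be at least $R$.

These results concern sample complexity. The regression and the decision to abstain take polynomial time. Turning the regression estimates into a next-state distribution uses exponential-time search, as does planning over the flat state space.

## 2 KWIK Learning of Action Schemas

A state is a vector $s\in\Sigma^n$, where $|\Sigma|=b\ge2$. A *schema* is a finite rooted tree with three kinds of node.

- An AND node runs all of its children.
- A CHOICE node runs one child, drawn from a fixed distribution independently of all other choices.
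- A leaf is either SKIP or an assignment "if $c(s)$ then $s'_i:=g(s)$". Its *target* is $i$, and it is *live* at $s$ when $c(s)$ holds.

Attributes that are not assigned keep their values. Running the root gives the next-state distribution $P(\cdot\mid s)$.

We call the tree an **$(R,q)$-schema** if it satisfies three conditions.

1. At every state, each attribute is the target of at most $R$ live leaves.
2. At every leaf, $c$ and $g$ together depend on at most $q$ attributes.
3. At every state, live leaves in different children of an AND node have different targets.

A condition on a whole subtree is expressed by copying it to the leaves. State-dependent probabilities are expressed by an AND of subtrees with mutually exclusive conditions.

The learner knows only $n$, $\Sigma$, $R\ge1$ and $q$. In each round an adversary, who knows the schema and the history, presents a state $s$. The learner either predicts a distribution $\widehat P$ or outputs $\perp$ and sees a fresh sample from $P(\cdot\mid s)$. It has *KWIK bound* $B$ if, with probability at least $1-\delta$, it outputs $\perp$ at most $B$ times and every prediction satisfies $\|\widehat P-P(\cdot\mid s)\|_1\le\epsilon$.

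### 2.1 A New KWIK Algorithm for Action Schemas

Fixing the state turns a schema into a simpler object. A *formula* on a variable set $V$ is a binary tree of AND and CHOICE nodes whose leaves are SKIP or constant assignments $x_i:=\sigma$. Unassigned variables take fixed default values. The *scope* of a node is the set of targets below it, and the two children of an AND node must have disjoint scopes.

A formula is *read-$R$* if every variable is the target of at most $R$ leaves. We write $P_f$ for the distribution that a formula $f$ defines on $\Sigma^V$. For an $(R,q)$-schema, each $P(\cdot\mid s)$ is the distribution of a read-$R$ formula with defaults $s$.

For a signed measure $\nu$ on $\Sigma^V$, let $\nu_T$ denote its marginal on $T\subseteq V$. Define

$$h=\lfloor\log_2R\rfloor+1,\qquad r=2\cdot3^h,\qquad t=4(5r^4)^{h+1}.$$

Thus $rt=2^{O(\log^2 2R)}$.

**Theorem 2.1** *If $P$ and $P'$ are the distributions of read-$R$ formulas on the same $n$ variables, then*

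$$\|P-P'\|_1\le n^{rt}\max_{|T|<t}\|P_T-P'_T\|_1 .$$

The two trees may be unrelated, and their probabilities may be arbitrarily small or close together. The learner therefore need not identify the true tree. Any formula with nearly correct small marginals is accurate.

We learn these marginals by regression. Let $D=(q+1)t$, and let $\mathcal L$ be the span of the real functions on $\Sigma^n$ that depend on at most $D$ attributes. Choose functions $1,\psi_1,\dots,\psi_{b-1}$ on $\Sigma$ that are orthonormal under the uniform distribution. Their tensor products with at most $D$ nonconstant factors form an orthonormal basis of $\mathcal L$.

Let $\phi(s)\in\mathbb R^d$ list the values of this basis at $s$. Since $\sum_j\psi_j(\sigma)^2=b-1$ for every $\sigma$,

$$\|\phi(s)\|_2^2=d=\sum_{j\le D}\binom nj(b-1)^j\le(nb)^D .$$

Algorithm 1 runs one regression for each pair $(T,u)$ with $|T|<t$ and $u\in\Sigma^T$. There are fewer than $J=(nb)^t$ such pairs.

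**Algorithm 1** Schema learner

> **input:** $\alpha$, $\eta$
>
> **initialize:** $G:=I$, and $z_{T,u}:=0$ for every $(T,u)$
>
> **for** each presented state $s$:
>
> 1. **If** $\phi(s)^\top G^{-1}\phi(s)\le\alpha$, compute $\widehat p_{T,u}:=\phi(s)^\top G^{-1}z_{T,u}$. Predict $P_f$ for any read-$R$ formula $f$ with $|P_f(x_T=u)-\widehat p_{T,u}|\le2\eta$ for all $(T,u)$. If there is none, predict arbitrarily.
> 2. **Otherwise**, output $\perp$ and observe $s'$. Set $G:=G+\phi(s)\phi(s)^\top$ and $z_{T,u}:=z_{T,u}+\phi(s)\mathbf 1[s'_T=u]$.

**Theorem 2.2** *Let $\epsilon,\delta\in(0,1)$, and set*

$$\eta=\frac{\epsilon}{3b^tn^{rt}},\qquad \lambda=\ln\frac{dJ}{\eta\delta},\qquad \alpha=\frac{\eta^2}{16d\lambda}.$$

*Algorithm 1 KWIK-learns every $(R,q)$-schema with bound*

$$B=\frac{256\,d^2\lambda^2}{\eta^2}\le\frac{(nb)^{(q+1)c(R)}}{\epsilon^2}\ln^2\frac{2}{\epsilon\delta},\qquad c(R)=2^{O(\log^22R)}.$$

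*The bound on abstentions always holds. With probability at least $1-\delta$, the predictions are accurate simultaneously at all times and all states passing the test in Step 1.*

### 2.2 Proof of Theorem 2.1

We will show that a constant fraction of the variables can be discarded at the cost of a constant factor in distance. Repeating this $O(\log n)$ times gives the theorem.

Call $C\subseteq V$ a *block* of a signed measure $\mu$ if $\mu=\pi\otimes\mu'$, where $\pi$ is a probability distribution on $\Sigma^C$ and $\mu'$ is a signed measure on the remaining variables.

**Lemma 2.3 (Resampling)** *Let $\nu=\mu_1+\dots+\mu_k$, and let $C_a$ be a block of $\mu_a$. Suppose that $F_a\subseteq C_a$ and that $F_a\cap C_{a'}=\emptyset$ whenever $a\ne a'$. Then*

$$\|\nu\|_1\le2^k\max_a\|\nu_{V\setminus F_a}\|_1 .$$

*Proof.* Let $\pi_a$ be the distribution on the block $C_a$. Let $K_a$ be the Markov kernel that discards $x_{F_a}$ and redraws it from $\pi_a(\cdot\mid x_{C_a\setminus F_a})$. Where this conditional is undefined, use any fixed distribution. Then $\mu_aK_a=\mu_a$.

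The kernels write disjoint sets of variables, and none reads a variable that another writes. They therefore commute, so $\prod_a(I-K_a)$ annihilates every $\mu_a$ and hence $\nu$. Expanding the product gives

$$\nu=\sum_{\emptyset\ne S\subseteq[k]}(-1)^{|S|+1}\,\nu\prod_{a\in S}K_a .$$

We have $\|\nu K_a\|_1=\|\nu_{V\setminus F_a}\|_1$, and applying further Markov kernels cannot increase the norm. The triangle inequality finishes the proof. ∎

It remains to write $P-P'$ in this form with few terms and large sets $F_a$. We do so by conditioning on whether execution reaches a node $v$ of a formula $f$.

- Conditioning on *reaching* $v$ gives a formula $f_v^+$. Each CHOICE node strictly above $v$ now moves toward $v$ with probability one, and its other child is replaced by SKIP.
- Conditioning on *not reaching* $v$ gives a formula $f_v^-$. This event depends only on the CHOICE nodes strictly above $v$. We give each its conditional probability of leaving the path, given this event and that the earlier ones stayed on the path. We then replace the subtree at $v$ by SKIP.

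Let $\mu_v^\pm$ be $P_{f_v^\pm}$ times the probability of the corresponding event, so that $P_f=\mu_v^++\mu_v^-$. For an event of probability zero, the probabilities in its formula are immaterial.

Call an off-path child of an AND node strictly above $v$ a *side node* of $v$. The scopes of $v$ and its side nodes are pairwise disjoint. The formula $f_v^+$ runs these subtrees independently and has no other assignments. This gives two facts.

- **(F1)** Any union of scopes of side nodes of $v$ is a block of $\mu_v^+$.
- **(F2)** If $i$ is in the scope of an ancestor $u$ of $v$, then every leaf of $f_v^+$ with target $i$ lies below $u$.

The next lemma either halves the number of reads on many variables, or offers many disjoint blocks to choose from.

**Lemma 2.4 (Splitting)** *Let $\rho,\tau\ge1$, and let $M\ge2$ be an integer. Suppose $|U|\ge5M^2\tau$ and each variable of $U$ has at most $\rho$ leaves in $f$. Call a pair $(\mu,U')$ reduced if $U'\subseteq U$, $|U'|\ge\tau$, and $\mu$ is a multiple of the distribution of a formula in which each variable of $U'$ has at most $\rho/2$ leaves. Then one of the following holds.*

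**(A)** *$P_f$ is the sum of the measures of at most three reduced pairs.*

**(B)** *There are disjoint sets $C_1,\dots,C_M$ with $|C_j\cap U|\ge\tau$, and for each $j$ a decomposition $P_f=\mu_j+\mu'_j$. Here $C_j$ is a block of $\mu_j$, and $(\mu'_j,U'_j)$ is reduced for some $U'_j$ disjoint from $C_j$.*

*Proof.* Let $U_v$ be the set of variables of $U$ with more than $\rho/2$ leaves in the subtree at $v$. Call $v$ *heavy* if $|U_v|\ge\tau$, and *light* otherwise. For every heavy $v$, the pair $(\mu_v^-,U_v)$ is reduced.

If $|U\setminus U_{\rm root}|\ge\tau$, then (A) holds with the single pair $(P_f,U\setminus U_{\rm root})$. So assume $|U_{\rm root}|>(5M^2-1)\tau$. The heavy nodes then form a tree $H$ containing the root.

*Case 1: some CHOICE node has two heavy children $v,v'$.* The subtree at $v'$ is absent from $f_v^+$. Hence (A) holds with the pairs $(\mu_v^+,U_{v'})$ and $(\mu_v^-,U_v)$.

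In the remaining cases, every branching node of $H$ is an AND node.

*Case 2: $H$ has at least $M$ leaves.* Choose $M$ of them. For the $j$th, take its lowest ancestor that branches in $H$. Let $w_j$ be the child leading to that leaf, and let $v_j$ be the other child.

Exactly one leaf of $H$ lies in the subtree at $w_j$, so no $w_j$ is an ancestor of another. Any two of them meet at a branching node of $H$, so their scopes $C_j$ are disjoint. Each $C_j$ contains $U_{w_j}$ and is disjoint from $U_{v_j}$. By (F1), it is a block of $\mu_{v_j}^+$. Thus (B) holds with the reduced pairs $(\mu_{v_j}^-,U_{v_j})$.

*Case 3: $H$ has fewer than $M$ leaves.* For $i\in U_{\rm root}$, the nodes $v$ with $i\in U_v$ form a path from the root. Let $\ell(i)$ be the lowest heavy node on this path. There is a leaf $v$ of $H$ whose path to the root contains $\ell(i)$ for at least

$$\frac{(5M^2-1)\tau}{M-1}\ge5M\tau$$

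variables $i$. We divide these variables according to $\ell(i)$.

(a) Suppose that for a set $U'$ of at least $\tau$ of them, $\ell(i)$ is a CHOICE node strictly above $v$. Its child toward $v$ is heavy, so by the definition of $\ell(i)$ that child has at most $\rho/2$ leaves of $i$. The other child is absent from $f_v^+$. By (F2), $(\mu_v^+,U')$ is reduced. Together with $(\mu_v^-,U_v)$, this gives (A).

(b) Suppose that at least $3\tau$ of them have $\ell(i)=v$. Then $v$ is not a leaf of $f$, and its children $v_1,v_2$ are light. It is not an AND node, since that would give $|U_v|=|U_{v_1}\cup U_{v_2}|<2\tau$. So $v$ is a CHOICE node, and

$$P_f=\mu_{v_1}^++\mu_{v_2}^++\mu_v^- .$$

The set $U'=U_v\setminus(U_{v_1}\cup U_{v_2})$ has at least $\tau$ elements. By (F2), it forms a reduced pair with each of $\mu_{v_1}^+$ and $\mu_{v_2}^+$. Together with $(\mu_v^-,U_v)$, this gives (A).

(c) Otherwise, at least $(5M-4)\tau\ge2M\tau$ of them have $\ell(i)$ at an AND node strictly above $v$. All leaves of $i$ below that node lie in one child $w$, so $i\in U_w$. This child is light by the definition of $\ell(i)$, so it is a side node of $v$.

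The light side nodes therefore satisfy $\sum_w|U_w|\ge2M\tau$, with every summand below $\tau$. Greedily form $M$ disjoint groups of them, each with sum in $[\tau,2\tau)$. Let $C_j$ be the union of the scopes in group $j$. By (F1), (B) holds with $\mu_j=\mu_v^+$ and the reduced pair $(\mu_v^-,U_v)$. ∎

A split produces at most three terms, however large $M$ is. This lets us take $M$ large enough to keep the blocks of different terms out of each other's way.

**Lemma 2.5 (Decomposition)** *Let $P,P'$ be the distributions of read-$R$ formulas on $V$, with $m=|V|\ge t$. Then $P-P'$ has a decomposition as in Lemma 2.3 with at most $r$ terms and with every $|F_a|\ge m/t$.*

*Proof.* Put $M=r^2$ and $\Lambda=5M^2$, so that $t=4\Lambda^{h+1}$. We maintain a list of terms summing to $P-P'$. Each term has a level $j$ and a set $F$, and is of one of two kinds.

- An *open* term is a real multiple of the distribution of a formula in which each variable of $F$ has at most $R/2^j$ leaves.
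- A *closed* term has a designated block $C\supseteq F$.

The invariant is that each term's set is disjoint from the block of every other closed term. We begin with the open terms $P$ and $-P'$, both with level $0$ and set $V$.

Take an open term with level $j$ and set $U$, and put $\tau=|U|/\Lambda$. We verify below that $\tau\ge1$.

If $j<h$, apply Lemma 2.4 with $\rho=R/2^j$. In case (A), replace the term by its reduced pairs, as open terms of level $j+1$. In case (B), we have $M$ disjoint candidate blocks.

If $j=h$, the variables of $U$ have no leaves and are constant, so every subset of $U$ is a block. Take $M$ disjoint subsets of size $\lceil\tau\rceil$ as candidates. In this case there is no reduced remainder.

Among the candidates, choose a block $C$ that contains at most a $1/r$ fraction of the set of every other term on the list. Remove $C$ from those sets. Replace the current term by a closed term with block $C$ and set $C\cap U$, together with the open remainder if there is one. Give both level $j+1$. The invariant is preserved, because the new sets lie in $U$ and the remainder's set avoids $C$.

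By downward induction, an open term of level $j$ produces at most $3^{h-j}$ final terms. The process therefore ends, the list never has more than $r$ terms, and there are at most $r$ closings.

The required choice of $C$ is always possible. Since the candidates are disjoint, each other term rules out fewer than $r$ of them. There are fewer than $r$ other terms and $r^2$ candidates.

Finally, a set loses at most a factor $\Lambda$ per level and at most a $1/r$ fraction per closing. Every set of level $j\le h+1$ thus has size at least

$$m\Lambda^{-j}(1-1/r)^r\ge m\Lambda^{-j}/4 .$$

This gives $\tau\ge m/t\ge1$ at every step, and $|F_a|\ge m/t$ at the end. ∎

*Proof of Theorem 2.1.* A marginal of a read-$R$ formula is again given by a read-$R$ formula, obtained by replacing the leaves of discarded variables with SKIP. By Lemmas 2.3 and 2.5, every set $V$ with $|V|\ge t$ has a subset $W$ such that

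$$|W|\le(1-1/t)|V|,\qquad \|P_V-P'_V\|_1\le2^r\|P_W-P'_W\|_1 .$$

If $n<t$, the theorem is trivial. Otherwise at most $1+t\ln(n/t)\le t\ln n$ such steps leave fewer than $t$ variables. The total factor is at most $2^{rt\ln n}\le n^{rt}$. ∎

### 2.3 Proof of Theorem 2.2

*The marginals are linear.* Let $p_{T,u}(s)=P(s'_T=u\mid s)$. Fix the outcomes of all CHOICE nodes, which determines the reached leaves independently of $s$. Any two reached leaves meet at an AND node. By condition 3, at most one reached leaf with target $i$ is live at $s$. Summing over the reached leaves $e$ with target $i$,

$$\mathbf 1[s'_i=u_i]=\mathbf 1[s_i=u_i]+\sum_e\mathbf 1[c_e(s)]\big(\mathbf 1[g_e(s)=u_i]-\mathbf 1[s_i=u_i]\big).$$

Each summand depends on at most $q+1$ attributes. Multiplying over $i\in T$ and averaging over the choices shows that $p_{T,u}\in\mathcal L$. Hence $p_{T,u}(s)=\theta_{T,u}^\top\phi(s)$, and orthonormality gives $\|\theta_{T,u}\|_2\le1$.

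*Abstentions are few.* Each abstention multiplies $\det G$ by more than $1+\alpha$. After $k$ abstentions, $\operatorname{trace}G=d(1+k)$, so

$$(1+\alpha)^k\le\det G\le(1+k)^d .$$

Thus $k\le y\ln(1+k)$ with $y=2d/\alpha$. The tangent bound $\ln(1+k)\le\ln(2y)+(1+k)/(2y)-1$ then gives $k\le2y\ln(2y)$.

Since $\lambda\ge\ln64$, we have $\ln(2y)=\ln(64d^2\lambda/\eta^2)\le4\lambda$. Therefore $k\le8y\lambda=B$. Also $1+k\le(2y)^2$, so $\ln\det G\le8d\lambda$ at all times.

*The estimates are accurate.* The inputs may depend on earlier noise, so we use the self-normalized bound of Abbasi-Yadkori, Pál and Szepesvári [1, Theorem 2]. Suppose each label has conditional mean $\theta^\top\phi$ and conditionally $\frac12$-sub-Gaussian noise, where $\|\theta\|_2\le1$ and $\phi$ is chosen before the label. The bound states that, with probability at least $1-\delta'$, the ridge estimate $\widehat\theta=G^{-1}z$ satisfies at all times

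$$\|\widehat\theta-\theta\|_G\le1+\tfrac12\sqrt{\ln\det G+2\ln(1/\delta')},$$

where $\|x\|_G^2=x^\top Gx$. Labels in $[0,1]$ meet the noise condition.

Take $\delta'=\delta/J$ and apply a union bound. The right side is at most $4\sqrt{d\lambda}$ for every regression. By Cauchy–Schwarz, every state passing the test in Step 1 has

$$|\widehat p_{T,u}-p_{T,u}(s)|\le4\sqrt{d\lambda\alpha}=\eta .$$

*The predictions are accurate.* On this event, the true formula at $s$ is an admissible choice in Step 1. Every admissible formula has its small marginals within $3\eta$ of the truth in each cell, and so within $3\eta b^t$ in $\ell_1$. Theorem 2.1 bounds its error by $3\eta b^tn^{rt}=\epsilon$. ∎

The search in Step 1 can be made finite. After pruning subtrees without assignments and merging consecutive choices against SKIP, a read-$R$ formula has $O(nR)$ nodes. Rounding its probabilities to a grid of mesh $\Theta(\eta/(nR))$ changes the probability of any event by at most $\eta$. It therefore suffices to try $(nRb/\eta)^{O(nR)}$ formulas.

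## 3 Exploring with Learned Schemas

Consider an MDP with discount factor $\gamma$ in which every action $a\in A$ is an unknown $(R,q)$-schema. Rewards lie in $[0,1]$. For each action, the mean reward is a sum of unknown functions with unknown scopes of size at most $q$.

Arbitrary known preconditions are allowed. Unknown preconditions of bounded size can be included in the leaf conditions, with failure leaving the state unchanged.

**Corollary 3.1** *There is an agent that, with probability at least $1-\delta$, follows an $\epsilon$-optimal policy on all but*

$$\widetilde O\!\left(\frac{|A|\,(nb)^{(q+1)c(R)}}{\epsilon^3(1-\gamma)^6}\right)$$

*steps. For fixed $R$ and $q$, it is PAC-compact-MDP in the sense of [15].*

*Proof.* Run Algorithm 1 for each action, dividing the failure probability among them. The mean reward lies in $\mathcal L$ and takes values in $[0,1]$, so it is one more regression target. The union bound over $J$ targets already has room for it.

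Now apply the KWIK-Rmax theorem [10]. It takes learners for rewards and for transitions in $\ell_1$, with total KWIK bound $B'$ at accuracy $\Theta(\epsilon(1-\gamma)^2)$ and failure probability $\Theta(\delta)$. It gives an agent that is $\epsilon$-optimal on all but $\widetilde O(B'/(\epsilon(1-\gamma)^2))$ steps. Our guarantee is simultaneous over states, so it also covers the planner's queries at unvisited states. ∎

### 3.1 Application 1: Factored MDPs with Hidden Common Causes

A factored MDP with at most $q$ parents per attribute is a $(b,q)$-schema. For each attribute and parent configuration, use a CHOICE among $b$ assignments conditioned on that configuration. Then take the AND of all these nodes.

Now let a hidden $k$-valued variable, redrawn at every step, select one of $k$ such models. One CHOICE at the root gives a $(kb,q)$-schema. All $n$ attributes may be correlated, and the parent sets may depend on the hidden value. Corollary 3.1 applies without knowledge of the parents or reward scopes, and without any separation between the $k$ models.

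### 3.2 Application 2: Stochastic STRIPS with Unknown Effects

A Stochastic STRIPS operator is a CHOICE among ANDs of constant assignments. If each fluent occurs in at most $R$ effects, it is an $(R,0)$-schema, whatever the number and length of the effects.

The parameter $R$ is unchanged if each assignment may also fail with its own unknown probability. It is also unchanged if many such operators act concurrently on disjoint, unknown groups of fluents. Either addition can make the flat list of effects exponentially long.

### 3.3 Application 3: Cascading Effects on Objects

Suppose objects form an unknown forest. Each root fails with some probability, and a failed object independently triggers each child with some probability. The schema for an object is a CHOICE between SKIP and the AND of its own assignment with its children's schemas. This has $R=1$, although its depth can be of order $n$.

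The assignments may be arithmetic updates on a finite range, as in Object Oriented MDPs, provided each update and its condition read at most $q$ attributes. A dependency graph on the next state is not supplied to the learner.

## 4 Lower Bounds

None of the three conditions on a schema can be dropped.

**Theorem 4.1** *Let $b=2$ and $\epsilon,\delta\le1/8$. The following bounds hold for every KWIK learner, regardless of its running time.*

1. *For $(R,0)$-schemas, with $R\le n$ a power of two, $B\ge\binom nR/(256\epsilon^2)$.*
2. *For $(1,q)$-schemas, $B\ge\frac12\binom{n-1}q$.*
3. *Suppose condition 3 is dropped and adds override deletes. Then, already for $R=6$ and $q=1$, $B\ge\frac12\binom nm$ whenever $3\le m\le n$ and $2\epsilon<0.08^m$.*

Part 1 shows that the exponent must grow with $R$, and that the dependence on $\epsilon$ in Theorem 2.2 is optimal up to logarithms. With $R=n/2$, it gives an exponential bound for schemas of size $O(n^2)$. With $\epsilon=1/n$, part 3 gives $n^{\Omega(\log n)}$.

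*Proof.* Each part uses a base schema $P$, states $s_1,\dots,s_N$, and alternative schemas $P^1,\dots,P^N$. The schema $P^j$ agrees with $P$ at every $s_i$ with $i\ne j$. At $s_j$, their $\ell_1$ distance exceeds $2\epsilon$, and $\mathrm{KL}(P\|P^j)\le\kappa$, where $\kappa=\infty$ is allowed.

Put $L=1+\lfloor1/(8\kappa)\rfloor$, and present each state $L$ times in turn. Let $E_j$ be the event that the learner predicts at $s_j$ and its first such prediction is accurate for $P$. Under $P^j$, this event has probability at most $\delta$. It depends on at most $L-1$ samples at $s_j$, so Pinsker's inequality gives $\Pr_P(E_j)\le\delta+1/4$.

If the learner succeeds under $P$ and $E_j$ does not occur, it abstains all $L$ times at $s_j$. Taking expectations,

$$B\ge NL(3/4-2\delta)\ge\frac N2\max\left\{1,\frac1{8\kappa}\right\}.$$

*Part 1.* The base schema adds each fluent independently with probability $1/2$. For each set $S$ of size $R$, let $s_S$ be the state in which exactly the fluents of $S$ are false.

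We build schemas $\mathrm{Even}_S$ and $\mathrm{Odd}_S$ that add a uniformly random even or odd subset of $S$. For a singleton, they are SKIP and one assignment. For larger $S$, split it into halves and choose fairly between the two parity combinations with the required total. The combined number of leaves per fluent doubles at each level, so it equals $R$.

The alternative $P^S$ runs $\mathrm{Even}_S$ with probability $1/2+2\epsilon$ and $\mathrm{Odd}_S$ otherwise. Outside $S$ it acts as the base schema. At any other state $s_{S'}$, only a proper subset of $S$ can change, and its marginal is uniform. At $s_S$, the distance is $4\epsilon$ and the divergence is $-\frac12\ln(1-16\epsilon^2)\le16\epsilon^2$.

*Part 2.* The base schema is SKIP. For each $q$-subset $S$ of the first $n-1$ fluents, let exactly $S$ be true in $s_S$. The alternative adds fluent $n$ if every fluent of $S$ is true.

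*Part 3.* The base schema deletes each true fluent independently with probability $0.72$. For each set $S$ of size $m$, let exactly $S$ be true in $s_S$.

The alternative $P^S$ acts as the base outside $S$ and places the fluents of $S$ on the edges of a cycle. Each vertex $v$ draws a fair sign $y_v$ and then treats its two incident fluents independently.

- If $y_v=+1$, it deletes the fluent with probability $2/5$.
- If $y_v=-1$, it adds the fluent with probability $1/5$ and deletes it otherwise.

Every assignment is conditioned on its target being true. Each fluent has at most six leaves.

A true fluent on edge $uv$ becomes false with probability $16/25$ if the signs agree and $4/5$ if they differ. This probability equals $0.72-0.08\,y_uy_v$. On a proper subset of the cycle's edges, the products $y_uy_v$ are independent fair signs. Hence $P^S$ agrees with the base at every $s_{S'}$ with $S'\ne S$.

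At $s_S$, let $z_e$ indicate that fluent $e$ becomes false. The statistic $\prod_{e\in S}(z_e-0.72)$ lies in $[-1,1]$. Its mean is $0$ under the base and $(-0.08)^m$ under $P^S$, so the distance is at least $0.08^m$. ∎

Part 1 also limits agents that do not use KWIK learners. Let $R\ge2$, and start each episode with all fluents true. The agent deletes exactly $R$ of them and runs the unknown action once. It earns reward $1$ if an even number remain false. Under $P^S$, the set $S$ is better than every other choice by $2\epsilon$.

Let $N=\binom nR$, and run any agent for $K$ episodes under the base schema. Some $S$ is tried at most $2K/N$ times in expectation and recommended with probability at most $2/N$. By Pinsker's inequality, it is recommended under $P^S$ with probability at most $2/N+4\epsilon\sqrt{K/N}$. For $N\ge4$, finding it with probability $3/4$ therefore takes $\Omega(N/\epsilon^2)$ episodes.

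## 5 Extensions

### 5.1 Learning from Demonstrations

In safe action-model learning [5, 7], the learner receives independent, identically distributed trajectories and may permit an action only where its model is accurate. Feed $m$ such trajectories to one copy of Algorithm 1 per action, and permit exactly the state-action pairs that pass the test in Step 1. With high probability, all permitted pairs are modeled accurately.

The permitted region also covers most new trajectories. Let $p_j$ be the probability that trajectory $j$ contains a pair that was not permitted at its start. The region only grows, so $p_j$ is nonincreasing. Each such trajectory causes an abstention, so $\sum_jp_j\le|A|B$. Hence $p_{m+1}\le|A|B/(m+1)$.

### 5.2 Future Work

We leave three questions open. The first is whether the search in Step 1 can be replaced by a polynomial-time procedure for every fixed $R$. The second is where the best exponent lies between $R$ and $R^{O(\log R)}$. Our constants are very large even for small $R$. The third is whether condition 3 can be relaxed to allow concurrent assignments that agree, since the lower bound in Section 4 uses conflicting ones.

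## 6 Related Work

Efficient exploration of factored MDPs is due to Kearns and Koller [8], with unknown parents treated in [14, 6]. The use of regression to resolve ambiguous effects comes from Walsh et al. [15]. For offline safe learning, Juba and Stern [7] handle independent effects, and Deng and Juba [5] handle a constant number of correlated effects. Those two learners run in polynomial time, while ours gives a sample bound for a class containing both.

Recovery from small marginals was developed for sparse distributions by Wigderson and Yehudayoff [16]. Chen and Moitra [4, Lemma 5.5] proved robust identifiability from low-order moments for mixtures of product distributions. Kwon, Efroni, Caramanis and Mannor [9] obtained a version linear in the moment error and used it to explore reward-mixing MDPs. Algorithm 1 follows their strategy of estimating moments and choosing any matching model. Our lower bounds use the familiar device, also found in [4, 9], of hiding a high-order correlation in an unknown subset. The results of [4, 9] concern one layer of mixing, whereas Theorem 2.1 allows arbitrary nesting with unknown scopes.

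Our formulas are tree-structured sum-product networks [12]. Sample bounds for learning such networks from independent data [2] do not certify predictions at adversarially chosen states.

The closest algebraic work is the identity test of Anderson, van Melkebeek and Volkovich [3] for multilinear read-$R$ formulas, which builds on [13] and has exponent $R^{O(R)}$. Its key lemma, that a suitably shifted formula cannot be a multiple of a long monomial, is a zero-error counterpart of Theorem 2.1. The idea of fragmenting a formula into products while reducing reads comes from that work. The resampling argument of Lemma 2.3, with the decomposition built for it, supplies the stability in $\ell_1$ that learning requires.

## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[2] I. Aden-Ali and H. Ashtiani. On the sample complexity of learning sum-product networks. *AISTATS*, 2020.

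[3] M. Anderson, D. van Melkebeek and I. Volkovich. Derandomizing polynomial identity testing for multilinear constant-read formulae. *CCC*, 2011.

[4] S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*, 2019. arXiv:1803.06521.

[5] Z. Deng and B. Juba. Stochastic safe action model learning. *COLT*, PMLR 336:1715–1736, 2026.

[6] C. Diuk, L. Li and B. R. Leffler. The adaptive k-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. *ICML*, 2009.

[7] B. Juba and R. Stern. Learning probably approximately complete and safe action models for stochastic worlds. *AAAI*, 2022.

[8] M. Kearns and D. Koller. Efficient reinforcement learning in factored MDPs. *IJCAI*, 1999.

[9] J. Kwon, Y. Efroni, C. Caramanis and S. Mannor. Reward-mixing MDPs with a few latent contexts are learnable. arXiv:2210.02594, 2022.

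[10] L. Li, M. L. Littman, T. J. Walsh and A. L. Strehl. Knows what it knows: a framework for self-aware learning. *Machine Learning*, 82:399–443, 2011.

[11] H. M. Pasula, L. S. Zettlemoyer and L. P. Kaelbling. Learning symbolic models of stochastic domains. *JAIR*, 29:309–352, 2007.

[12] H. Poon and P. Domingos. Sum-product networks: a new deep architecture. *UAI*, 2011.

[13] A. Shpilka and I. Volkovich. Read-once polynomial identity testing. *STOC*, 2008.

[14] A. L. Strehl, C. Diuk and M. L. Littman. Efficient structure learning in factored-state MDPs. *AAAI*, 2007.

[15] T. J. Walsh, I. Szita, C. Diuk and M. L. Littman. Exploring compact reinforcement-learning representations with linear regression. *UAI*, 2009.

[16] A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *FOCS*, 2012.

[17] H. L. S. Younes and M. L. Littman. PPDDL1.0: an extension to PDDL for expressing planning domains with probabilistic effects. Technical Report CMU-CS-04-167, 2004.
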